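# Secure Lossless Compression with Coded Side Information: No Algorithm Approximates the Optimal Equivocation for All Finite Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lossless compression over a public link is studied when a helper reaches the receiver through a private rate-limited link and an eavesdropper has side information of its own. The known single-letter inner and outer bounds for this problem do not match. It is shown that no algorithm, given a finite source with rational probabilities and a rational helper rate, can determine the optimal equivocation rate to within any fixed number of bits. The alphabet sizes are part of the input. Consequently, every single-letter or finite-letter formula with computable cardinality bounds misses the optimum by arbitrarily many bits on some sources. In particular, the inner bounds of Gündüz, Erkip and Poor and of Villard and Piantanida can be exceeded by any amount. The proof is a reduction from the subgroup tests used to refute the Aldous–Lyons conjecture.

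## I. Introduction

Suppose that a sensor (Alice) must deliver its measurements to an access point (Bob) over a link that an adversary (Eve) can read. A second sensor (Charlie) makes correlated measurements and has a private link of limited rate to Bob. Eve makes measurements too. We ask how uncertain Eve can be kept about Alice's data.

Secrecy is measured by equivocation, as for the wiretap channel [1], [2]. Prabhakaran and Ramchandran [3] found the optimal equivocation when Bob's side information is uncoded. Gündüz, Erkip and Poor [4, Theorem 3.1] introduced the rate-limited helper and gave inner and outer bounds that differ in their Markov conditions. Tandon, Ulukus and Ramchandran [5] solved the case in which Eve has no side information. Villard and Piantanida [6] refined both bounds, extended them to lossy compression, and solved the variant in which Bob also recovers Charlie's sequence. To our knowledge, the original problem has remained open.

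Two other lines of work are relevant. In distributed source coding, nearly common components can make single-letter schemes suboptimal [7], [8], and our sources contain such a component. Undecidability is known for network coding [9]. More recently, Peng ruled out one-bit approximation of relay and interference channel capacities, as reported in [10]. Closest in method is Xiao's proof that quantum capacity is uncomputable [11], which encodes tests on finite permutations in a difference of entropies. We also start from such tests, whose undecidability is due to Bowen, Chapman, Lubotzky and Vidick [12], [13].

In this paper, we show that the gap in [4, Theorem 3.1] cannot be closed, or even reduced to a constant, by bounds with computable cardinality constraints. This holds for the class of all finite sources, and already when Alice's rate is unconstrained. We first turn a test on permutations into a cooperative game between Alice and Charlie. We then show that the value of any such game can be recovered from optimal equivocation rates.

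## II. System Model

The triples $(A_i,C_i,E_i)$ are i.i.d. with distribution $p$ on a finite set $\mathcal A\times\mathcal C\times\mathcal E$. An $(R_A,R_C,N)$ code consists of deterministic messages $J=f_A(A^N)$ and $K=f_C(C^N)$, taking at most $2^{NR_A}$ and $2^{NR_C}$ values, and a decoder that estimates $A^N$ from $(J,K)$. Eve observes $(J,E^N)$. Logarithms are binary, and $h$ is the binary entropy function.

**Definition 2.1.** The triple $(R_A,R_C,\Delta)$ is *achievable* if there are $(R_A,R_C,N)$ codes with arbitrarily small error probability and $H(A^N|J,E^N)\ge N\Delta$. The *optimal equivocation* $\Delta^*(p,R_C)$ is the largest $\Delta$ for which $(\log|\mathcal A|,R_C,\Delta)$ lies in the closure of the achievable set.

The inner bound of [4, Theorem 3.1], applied to blocks of $k$ letters, gives

$$\Delta^*(p,R_C)\ge\Delta_k(p,R_C):=\frac1k\max\big[I(A^k;V|U)-I(A^k;E^k|U)\big].\tag{1}$$

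The maximum is over test channels $p(u|a^k)\,p(v|c^k)$ with $I(C^k;V)\le kR_C$. It suffices to take $|\mathcal U|\le|\mathcal A|^k+1$ and $|\mathcal V|\le|\mathcal C|^k+2$.

## III. Limits of Inner and Outer Bounds

An *instance* consists of finite alphabets, a rational distribution $p$, and a rational rate $R_C>0$.

**Theorem 3.1.** *Fix any $\kappa\ge0$. There is no algorithm that, on every instance, lists a finite or infinite sequence of rational numbers whose infimum is within $\kappa$ of $\Delta^*(p,R_C)$. In particular, no algorithm computes $\Delta^*(p,R_C)$ to within $\kappa$ bits on every instance.*

*Proof.* See Section IV. ∎

To apply the theorem to information-theoretic bounds, we need a definition.

**Definition 3.1.** A function $\Phi(p,R_C)$ is a *finite-letter formula* if it is the value of a feasible optimization problem, produced from the instance by an algorithm, of the following form. A computable continuous function is maximized over the distributions on a specified finite set, subject to finitely many non-strict inequalities between computable continuous functions.

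This allows entropies, minima, Markov chains, marginal constraints and time sharing. The number of letters and the auxiliary alphabet sizes may be any computable functions of the instance.

**Corollary 3.2.** *For every finite-letter formula $\Phi$, the difference $|\Phi-\Delta^*|$ is unbounded over the instances.*

*Proof.* Cover the simplex by finer and finer rational boxes. Discard the boxes on which a constraint is certified to fail, and bound the objective on the others. By compactness, this lists upper bounds with infimum $\Phi$. Now apply Theorem 3.1. ∎

**Corollary 3.3.** *For every $\kappa$ and every computable choice $k=k(p,R_C)$, some instance has $\Delta^*(p,R_C)>\Delta_k(p,R_C)+\kappa$. The same holds with $\Delta_k$ replaced by the $k$-letter extension of the lossless inner bound in [6, Theorem 1]. Every upper bound on $\Delta^*$ that is a finite-letter formula exceeds $\Delta^*+\kappa$ on some instance.*

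*Proof.* Apply Corollary 3.2. The cardinalities in [6] are bounded in Proposition 1 of that paper, and Carathéodory's theorem handles the convex hull. ∎

## IV. From the Halting Problem to Secure Compression

The reduction has three steps. The first produces a combinatorial problem.

**Definition 4.1.** Let $\Lambda$ be a finite set of colors. A *face* is a subset of $\Lambda$ of size two (a pair) or three (a triple). A *star* $(x,F)$ consists of a color $x$ and a set $F$ of faces containing $x$, such that

- for each triple in $F$, its two pairs containing $x$ belong to $F$;
- each pair in $F$ is contained in a triple in $F$.

**Definition 4.2.** Let $\mathcal T$ be a set of stars. A *configuration* assigns to each point $i\in\{1,\dots,N\}$ a star $(x_i,F_i)\in\mathcal T$ and, for each pair $e\in F_i$, a point $\pi_e(i)\ne i$, called a *pointer*. The *cell* of $f\in F_i$ is
$$f(i)=\{i\}\cup\{\pi_e(i): e\in F_i\text{ is a pair},\ e\subseteq f\}.$$
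The point $i$ is *good* if, for each $f\in F_i$, we have $|f(i)|=|f|$, and every $j\in f(i)$ satisfies $f\in F_j$ and $f(j)=f(i)$. Otherwise it is *bad*. The set $\mathcal T$ is *realizable* if there are configurations with an arbitrarily small fraction of bad points.

**Proposition 4.1.** *From a Turing machine one can compute $\Lambda$ and $\mathcal T$ such that $\mathcal T$ is realizable if and only if the machine halts.*

*Proof.* See Appendix A. ∎

The second step produces a game in which Alice and Charlie coordinate their actions, while Alice's actions reveal little about her observation.

**Definition 4.3.** A *game* consists of finite sets $\mathcal W,\mathcal S$, a rational $\epsilon\in(0,1)$, and integer-valued functions $r_0,\dots,r_d$ on $(\mathcal W\cup\{*\})\times\mathcal S$.

Let $W_i$ be i.i.d. uniform on $\mathcal W$, and independently let $\beta_i$ be i.i.d. Bernoulli$(\epsilon)$. Put $\tilde W_i=W_i$ if $\beta_i=0$, and $\tilde W_i=*$ otherwise. A *strategy* consists of a length $N$, a channel producing Alice's actions $S^N\in\mathcal S^N$ from $\tilde W^N$, and Charlie's actions $T_i=T_i(W^N)\in\{0,1\}^d$. Its *score* is

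$$\frac1N\Big(H(\tilde W^N|S^N,\beta^N)+\sum_{i=1}^N\mathbb E\Big[r_0(\tilde W_i,S_i)+\sum_{k=1}^dT_{ik}\,r_k(\tilde W_i,S_i)\Big]\Big).\tag{2}$$

The expression in square brackets is the *payoff*. The *value* of the game is the supremum of the scores.

**Proposition 4.2.** *From a nonempty $\mathcal T$ and an integer $L\ge2$ one can compute a game, of value $v_L$, and a rational $\zeta_L$, where $\zeta_L\to0$ as $L\to\infty$. If $\mathcal T$ is realizable, then $v_L\ge-\zeta_L$ for all $L$. Otherwise $\limsup_L v_L<0$.*

*Proof.* See Appendix B. ∎

In this game Alice must publish parity checks, and she reveals less when all points of a cell use the same check. The rare erasures put a price on each dependence between letters, which forces the checks to be local.

The third step embeds an arbitrary game in the model of Section II.

**Proposition 4.3.** *From a game of value $v$ and an integer $m\ge2$ one can compute a rational source $p_m$ and rationals $\lambda_m>0$ and $\psi_m$ such that*
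$$\Psi_m:=\sup_{R_C\ge0}\big[\Delta^*(p_m,R_C)-\lambda_mR_C\big]-\psi_m$$
*satisfies $\Psi_m\ge v$ for all $m$, and $\Psi_m\to v$ as $m\to\infty$.*

*Proof.* See Appendix C. ∎

*Proof of Theorem 3.1.* Suppose that the algorithm exists. We may take $\kappa$ to be an integer. Regrouping letters and concatenating codes shows that $\Delta^*(p^{\otimes k},kR_C)=k\Delta^*(p,R_C)$. Run the algorithm on all these products in parallel, and replace each output $z$ by $(z+\kappa)/k$. This lists upper bounds with infimum exactly $\Delta^*(p,R_C)$.

We can then list upper bounds with infimum $\Psi_m$. Indeed, $\Delta^*$ is nondecreasing in $R_C$ and lies in $[0,\log|\mathcal A|]$, so only a computable bounded range of rates matters. On a grid of step $\delta$ covering this range, the number
$$\max_{j\ge1}\big[\Delta^*(p_m,j\delta)-\lambda_m(j-1)\delta\big]-\psi_m$$
lies between $\Psi_m$ and $\Psi_m+\lambda_m\delta$.

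Given a Turing machine, compute $\mathcal T$. If it is empty, the machine does not halt. Otherwise, let $\Psi_{L,m}$ be the number that Proposition 4.3 associates with the $L$th game of Proposition 4.2.

If the machine halts, then $\Psi_{L,m}\ge-\zeta_L$ for all $L$ and $m$. If it does not, then $v_L<-\zeta_L$ for some $L$, and hence $\Psi_{L,m}<-\zeta_L$ for some $m$. Listing upper bounds for all $(L,m)$ in parallel would detect this in finite time. The non-halting machines would therefore be recursively enumerable, a contradiction. ∎

## V. Conclusion

We have shown that, with a rate-limited helper and side information at the eavesdropper, no algorithm approximates the optimal equivocation of all finite sources within a constant. Both features are needed, since removing either one gives a single-letter answer [3]–[5].

Our alphabets grow with the Turing machine, so the theorem says nothing about a fixed alphabet size. It also does not exclude formulas whose auxiliary variables have no computable cardinality bound.

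## Appendix A: Proof of Proposition 4.1

We use the following theorem.

**Theorem A.1** ([12, Theorems 7.3 and 7.4], [13, Theorem 1.1]). *From a Turing machine one can compute a finitely generated free group, a finite set $\mathcal K$ of its elements, and a family of "accepted" subsets of $\mathcal K$, with the following property. Say that a point $i$ of a finite action passes if $\{w\in\mathcal K:iw=i\}$ is accepted. Then the machine halts if and only if there are finite actions in which the fraction of passing points is arbitrarily close to one.*

In [12], the test has sofic value one if the machine halts, and less than one otherwise. The form above follows by requiring a point to pass all challenges of positive probability.

Add one extra generator. Let $\mathbb B$ be a ball about the identity $1$, of radius at least two, that contains $\mathcal K$. The colors are the maps $x:\mathbb B\to\{1,\dots,|\mathbb B|^2\}$. A star $(x,F)$ belongs to $\mathcal T$ if the following hold.

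1. The set $\{w\in\mathcal K:x(w)=x(1)\}$ is accepted.
2. The colors occurring in the star have distinct values at $1$. For each $w\in\mathbb B$, one of them, denoted $x^w$, satisfies $x^w(1)=x(w)$.
3. If $w,ws\in\mathbb B$ and $s$ is a generator or its inverse, then $x^w(s)=x(ws)$, and $\{x,x^w,x^{ws}\}$ is either $\{x\}$ or a member of $F$.

*Halting implies realizability:* Take an action in which almost all points pass. Form three copies of it, permuted cyclically by the extra generator. Greedy coloring gives a map $\chi$, with at most $|\mathbb B|^2$ values, that is injective on each set $i\mathbb B$. Put $x_i(w)=\chi(iw)$.

Join $i$ to the other points of $i\mathbb B$. Every edge lies in a triangle: use an intermediate point of a shortest path, or, for a path of length one, the extra generator. Let $F_i$ consist of the color sets of the edges and triangles at $i$, and let the pointers follow the edges.

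Conditions 2 and 3 hold with $x_i^w=x_{iw}$, and condition 1 holds at each passing point. Give each failing point an arbitrary star of $\mathcal T$ and arbitrary pointers instead. Only failing points and their neighbors can be bad, and degrees are at most $|\mathbb B|$. Hence $\mathcal T$ is realizable.

*Realizability implies halting:* Take a configuration with $\delta N$ bad points. Every pointer of a good point is returned, so only $O(\delta N)$ points can reach a bad point within three pointer steps.

We first show that pointers have the intended colors. Suppose that $i$ and $j=\pi_e(i)$ are good, where $e=\{x_i,y\}$. Since $e\in F_j$, we have $x_j\in e$. Assume that $x_j=x_i$. Choose $f=\{x_i,y,z\}\in F_i$, and put $e'=\{x_i,z\}$ and $l=\pi_{e'}(i)$. From $f(j)=f(i)$ and $\pi_e(j)=i$ we get $\pi_{e'}(j)=l$. Then $\pi_{e'}(l)$ equals both $i$ and $j$, which is impossible. Thus $x_j=y$.

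Put $i[w]=i$ if $x_i^w=x_i$, and $i[w]=\pi_{\{x_i,x_i^w\}}(i)$ otherwise. Call $i$ *deep* if all points reachable from it within two steps are good. For deep $i$ and $w,s$ as in condition 3,

$$i[w][s]=i[ws].\tag{3}$$

To see this, note that $j=i[w]$ and $l=i[ws]$ have colors $x_i^w$ and $x_i^{ws}$, so $x_l(1)=x_j(s)$. By condition 3, they coincide or lie in a common cell of $i$, which is also a cell of $j$. So $l$ is $j$ or the pointer of $j$ with color $x_l$. Condition 2 at $j$ now gives $l=j[s]$.

In particular, $i[s][s^{-1}]=i$. So for each generator $s$, the map $i\mapsto i[s]$ is injective on the deep points and extends to a permutation. These permutations define an action.

For all but $O(\delta N)$ points $i$, every $i[w]$ is deep, and induction with (3) gives $iw=i[w]$ for all $w\in\mathbb B$. For such a point, $iw=i$ if and only if $x_i(w)=x_i(1)$, so it passes by condition 1. Since $\delta$ can be arbitrarily small, the machine halts. ∎

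## Appendix B: Proof of Proposition 4.2

We begin with a lemma on erasures. Part (b) is a dictatorship statement in the spirit of [14]. Its proof quantifies a classical fact: if two variables are independent, and also independent given a bit, then one of them is independent of that bit.

**Lemma B.1.** *Let $(W_j)_{j\in\mathcal V}$ be a nonempty finite family of independent variables, each erased independently with probability $\epsilon$. Let $G$ be a finite random variable such that $(G,W_{\mathcal V})$ is independent of the erasure pattern. Put*
$$\theta=H(G|\tilde W_{\mathcal V}),\qquad \phi_j=I(G;W_j|\tilde W_{\mathcal V\setminus j}),\qquad \phi(V)=\sum_{j\in V}\phi_j .$$

*(a) We have $\phi(\mathcal V)\le\theta/\epsilon$, and $H(G|W_V)\le\theta+\phi(V^c)$ for all $V\subseteq\mathcal V$. In particular, $H(G)\le(1+1/\epsilon)\theta$.*

*(b) There is a universal function $\omega$, with $\omega(\xi)\to0$ as $\xi\to0$, such that the following holds. If $G$ is a bit, $\epsilon\le\xi\le1$ and $\theta\le\epsilon(H(G)+\xi)$, then $\max_j\phi_j\ge H(G)-\omega(\xi)$.*

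*Proof.* (a) The $W_j$ are independent given $\tilde W_{\mathcal V}$, so $\theta\ge\sum_jI(G;W_j|\tilde W_{\mathcal V})=\epsilon\phi(\mathcal V)$. Also,
$$H(G|W_V)\le H(G|\tilde W_V)=\theta+I(G;\tilde W_{V^c}|\tilde W_V).$$
By the chain rule and independence, the last term is at most $\sum_{j\notin V}I(G;\tilde W_j|\tilde W_{\mathcal V\setminus j})\le\phi(V^c)$.

(b) We may assume that $G$ is not constant. We have $\theta\le2\xi$ and $\phi(\mathcal V)\le H(G)+\xi$. So for every $V$, part (a) gives $I(G;W_V)\ge\phi(V)-3\xi$ and
$$I(W_V;W_{V^c}|G)\le H(G|W_V)+H(G|W_{V^c})-H(G)\le5\xi .$$
Let $g=\mathbb E[G|W_V]$ and $g'=\mathbb E[G|W_{V^c}]$. Since $G$ is binary, $\mathbb E[g|G]$ is affine in $G$ with slope $\operatorname{Var}g/\operatorname{Var}G$, and likewise for $g'$. Hence
$$0=\operatorname{Cov}(g,g')=\mathbb E\operatorname{Cov}(g,g'|G)+\frac{\operatorname{Var}g\,\operatorname{Var}g'}{\operatorname{Var}G}.$$
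By Pinsker's inequality, the first term on the right has magnitude at most $\sqrt{5\xi}$. So $g$ or $g'$ has variance at most $(5\xi)^{1/4}$.

By uniform continuity of $h$, one of $I(G;W_V)$ and $I(G;W_{V^c})$ is then small. Thus $\min\{\phi(V),\phi(V^c)\}\le\omega_1(\xi)$ for every $V$, where $\omega_1$ is universal and tends to zero.

Finally, $\phi(\mathcal V)\ge H(G)-2\xi$ by (a). If $\phi(\mathcal V)\le\omega_1$, we are done. Otherwise, let $j$ be the first index at which the partial sums of $\phi$ exceed $\omega_1$. The indices before $j$ and those after $j$ each carry mass at most $\omega_1$. Hence $\omega=2\xi+2\omega_1$ suffices. ∎

*The game:* Assign distinct powers of two $u_f\ge1$ to the faces. Put $w_f=6Lu_f$ for pairs, $w_f=6u_f$ for triples, and $\epsilon=L^{-6}$.

- The observation is $W=(W_f)_f$, with $W_f\in\mathbb F_2^{w_f}$.
- Charlie's action is $T=(T_0,(T_f)_f)$, with $T_f\in\mathbb F_2^{w_f}$. The string $T_0$ has fixed length and encodes a star through a fixed surjection onto $\mathcal T$. The total length is $d=O(L)$. We write $W+T=(T_0,(W_f+T_f)_f)$.
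- Alice's action is $S=(\bar S,\mathcal P)$. The string $\bar S=(S_0,(S_f)_f)$ has the same format as $T$. If $S_0$ encodes $(x,F)$, then $\mathcal P$ is a set of pairs of $F$.

The payoff is the negative of the loss

$$\frac23\sum_{f\in F,\,|f|=3}w_f+(1-\beta)L^3\operatorname{dist}(\bar S,W+T)+\beta\Big[\frac1{2\epsilon^2}\sum_{e\in\mathcal P}w_e+\epsilon^{-5}\operatorname{dist}'(\bar S,T)\Big].\tag{4}$$

Here $\operatorname{dist}$ is the Hamming distance, and $\operatorname{dist}'$ omits the blocks $f\in F$ that contain a member of $\mathcal P$. The loss is affine in the bits of $T$, with integer coefficients depending on $(\tilde W,S)$, as Definition 4.3 requires. In this appendix, $T_{if}$ denotes block $f$ of $T_i$.

*Inner bound:* Take a configuration with $\delta N$ bad points. Let $S_{i0}=T_{i0}$ encode the star of $i$. For $f\notin F_i$, set $f(i)=\{i\}$. Put
$$T_{if}=\sum_{j\in f(i)\setminus i}W_{jf},\qquad S_{if}=\sum_{j\in f(i),\ \beta_j=0}W_{jf},\qquad \mathcal P_i=\{e:\beta_{\pi_e(i)}=1\}.$$

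The $\operatorname{dist}'$ term in (4) vanishes. The expected loss at $i$ is therefore at most $\sum_{f\in F_i}w_f(1-1/|f|)+L^3d|\Lambda|\epsilon$.

All points in a cell $f(i)$ of a good point publish the same block $S_{if}$. Counting distinct blocks gives
$$H(\tilde W^N|S^N,\beta^N)\ge\sum_i\sum_{f\in F_i}w_f\Big(1-\frac1{|f|}\Big)-(\epsilon+\delta)dN.$$
If $\mathcal T$ is realizable, we may let $\delta\to0$. This gives $v_L\ge-\zeta_L$, where $\zeta_L=\epsilon d(1+L^3|\Lambda|)=O(L^{-2})$.

*Outer bound:* Suppose that, along a sequence $L\to\infty$, there are strategies with score at least $-o(1)$. We construct configurations with $o(N)$ bad points.

By repeating a strategy, we may assume $N\ge2$. Implied constants depend only on $\Lambda$ and $\mathcal T$. Averages are over $i$, and "almost all $i$" means all but $o(N)$. If nonnegative numbers have average $o(1)$, then almost all of them are uniformly $o(1)$. Since the entropy term in (2) is $O(LN)$, so is the total expected loss.

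*Step 1: Stars.* Let $\mathbb P_i$ denote probability given $\beta_i=1$. Under $\mathbb P_i$, the law of $(W^N,\tilde W_{\setminus i})$ is unchanged, and $S_i-\tilde W_{\setminus i}-W^N$ is a Markov chain.

By (4), $\mathbb P_i(\operatorname{dist}'(\bar S_i,T_i)>0)$ has average $O(L\epsilon^4)$. By Fano's inequality, $H(T_{i0}|\tilde W_{\setminus i})$ has average $O(\epsilon^3)$. By Lemma B.1(a), $H(T_{i0})$ then has average $O(\epsilon^2)$. So $T_{i0}$ differs from its most likely value with average probability $O(\epsilon^2)$. Let $(x_i,F_i)$ be the star encoded by that value.

Let $\mathcal O_i$ be the event that $S_{i0}$ equals that value and $\operatorname{dist}'(\bar S_i,T_i)=0$. For pairs $e\in F_i$, define
$$\delta_i=1-\mathbb P_i(\mathcal O_i),\qquad \eta_i=\frac{h(\delta_i)+d\delta_i}{\epsilon},\qquad a_{ie}=\frac{\mathbb P_i(\mathcal O_i,\ e\in\mathcal P_i)}{\epsilon}.$$
The averages of $\delta_i$ and $\eta_i$ are $O(\epsilon^2)$ and $O(L\epsilon)$. The term of (4) involving $\mathcal P_i$ costs at least $\frac12\sum_ew_ea_{ie}$. In particular, $\sum_{i,e}w_ea_{ie}=O(LN)$.

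Let $G$ consist of $w$ bits of $T_{if}$, and let $\mathcal D$ be an event determined by $\beta_{\setminus i}$. Conditioning on $S_i$ and on the indicator of $\mathcal O_i$ gives

$$\mathbb P(\mathcal D)\,H(G|\tilde W_{\setminus i},\mathcal D)\le w\sum_{e\subseteq f}\mathbb P_i(\mathcal D,\mathcal O_i,e\in\mathcal P_i)+\epsilon\eta_i.\tag{5}$$

The sum is over pairs $e\in F_i$, and is omitted if $f\notin F_i$. In that case, Lemma B.1(a) gives $H(T_{if})\le2\eta_i$.

By (4), $\bar S_i\ne W_i+T_i$ with average probability $O(L^{-2})$. So Fano's inequality and the chain rule give, for every ordering $\prec$ of the points,
$$H(\tilde W^N|S^N,\beta^N)\le H(W^N|W^N+T^N)+o(N)\le\sum_i\sum_{f\in F_i}H(T_{if}|W_{\prec i})+o(N).$$
This is the acyclic-ordering argument of index coding [15]. Since $S_{i0}$ encodes $(x_i,F_i)$ with average probability $1-o(1)$, the assumption on the score yields

$$\Sigma_2+\Sigma_3\le o(N)\tag{6}$$

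uniformly over orderings, where
$$\Sigma_2=\sum_i\sum_{e\in F_i,\,|e|=2}\Big[\frac{w_ea_{ie}}2-H(T_{ie}|W_{\prec i})\Big],\qquad \Sigma_3=\sum_i\sum_{f\in F_i,\,|f|=3}\Big[\frac{2w_f}3-H(T_{if}|W_{\prec i})\Big].$$
As $\Sigma_3\ge-O(N)$, we also have $\Sigma_2\le O(N)$.

*Step 2: Pointers.* Let $G$ be a bit of $T_{ie}$, and put $a'=a_{ie}+\eta_i$. By (5), $H(G|\tilde W_{\setminus i})\le\epsilon a'$. Lemma B.1(a) gives

$$H(G|W_{\prec i})\le\epsilon a'+\sum_{j\succ i}\phi_j,\qquad \sum_{j\ne i}\phi_j\le a'.\tag{7}$$

Call a random ordering *fair* if any two points appear in either order with probability $1/2$. For a fair ordering, (7) gives $\mathbb E\Sigma_2\ge-O(L^2\epsilon N)$. So by (6),

$$\mathbb E\Sigma_3\le o(N)\quad\text{for every fair ordering.}\tag{8}$$

Now order the points by independent uniform times in $[0,1]$. Conditioning on the time of $i$ in (7) gives
$$\mathbb E\,H(G|W_{\prec i})\le\epsilon a'+\int_0^1\min\{H(G),ta'\}\,dt=\Big(\frac12+\epsilon\Big)a'-\frac{\big((a'-H(G))^+\big)^2}{2a'},$$
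where the last fraction is zero if $a'=0$.

Since $\Sigma_2\le O(N)$, these fractions sum to $O(N)$ over all $i$, $e$ and $G$. Each $T_{ie}$ has at least $L$ bits. Hence, for almost all $i$, each pair $e\in F_i$ has a bit $G$ with $a'\le H(G)+o(1)$. In particular, $a_{ie}\le1+o(1)$.

By Lemma B.1(b), some $j\ne i$ has $\phi_j\ge a_{ie}-o(1)$. Define $\pi_e(i)=j$, and give the exceptional points arbitrary pointers.

We have $\phi_j\le H(G|\tilde W_{\setminus i},\beta_j=1)$. So (5), with $\mathcal D=\{\beta_j=1\}$, gives $\mathbb P_i(\beta_j=1,\mathcal O_i,e\in\mathcal P_i)\ge\epsilon(a_{ie}-o(1))$. By the definition of $a_{ie}$,

$$\mathbb P_i(\beta_{\pi_e(i)}=0,\ \mathcal O_i,\ e\in\mathcal P_i)=o(\epsilon).\tag{9}$$

Fix any ordering and any $f\in F_i$. Let $V_0$ be the set of points of $f(i)$ that precede $i$, and let $\mathcal D$ be the event that none of them is erased. Insert (9) into (5), and apply Lemma B.1(a) conditionally on $W_{V_0}$. This bounds $H(T_{if}|W_{V_0})$, and shows that for almost all $i$ and all orderings,

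$$H(T_{if}|W_{\prec i})\le w_f\Big[\min\Big\{1,\sum_{e\subseteq f:\ \pi_e(i)\succ i}a_{ie}\Big\}+o(1)\Big].\tag{10}$$

*Step 3: Cells.* Consider a triple $f\in F_i$ with pairs $e,e'\in F_i$, and the uniformly random ordering. If $\pi_e(i)=\pi_{e'}(i)$, the minimum in (10) has mean at most $1/2$. Otherwise its mean is at most
$$\tfrac13+\tfrac16\min\{1,a_{ie}\}+\tfrac16\min\{1,a_{ie'}\}\le\tfrac23 .$$
Every pair lies in a triple. So (8) shows that almost all $i$ satisfy (10), have $|f(i)|=|f|$ for all $f\in F_i$, and have $a_{ie}=1+o(1)$ for all pairs $e\in F_i$. Call these points *regular*.

For a set $\sigma$ of two or three points, define the *load* of a regular point $i\in\sigma$ as
$$\mu_\sigma(i)=\sum_{f\in F_i:\ f(i)=\sigma}u_f .$$
Other points have load zero. Call $\sigma$ *balanced* if its points have equal loads. By uniqueness of binary expansions, a regular point whose cells are all balanced is good. For $k=2,3$, put
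$$\Theta_k=\sum_{|\sigma|=k}\ \sum_{i\in\sigma}\mu_\sigma(i)\Big(\mathbf 1\{i\text{ is last in }\sigma\}-\frac1k\Big).$$
By (10), $6L\Theta_2\le\Sigma_2+o(LN)$ and $6\Theta_3\le\Sigma_3+o(N)$. Therefore

$$\Theta_2\le o(N)\ \text{ for every ordering},\qquad \mathbb E\Theta_3\le o(N)\ \text{ for every fair ordering}.\tag{11}$$

Any set $V$ of $o(N)$ points meets the cells of only $o(N)$ points. Indeed, place $V$ first and order the rest uniformly at random. Each pointer from a regular point outside $V$ into $V$ contributes at least $1/2$ to $\mathbb E\Theta_2$. The points of $V$ contribute at least $-O(|V|)$, and all other terms have mean zero. The claim follows from (11).

Fix $k\in\{2,3\}$, and take a maximal family of disjoint unbalanced $k$-sets. Order the points by independent uniform times, except for one point of largest load in each member of the family. If $k=2$, its time is that of the other point plus $1/4$, modulo one. If $k=3$, its time is the sum of the other two times, modulo one.

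For $k=2$, this point is last in its set with probability $3/4$. For $k=3$, it is last with probability $1/2$, and each of the other two is last with probability $1/4$. As loads are integers, each member contributes at least $1/12$ to $\mathbb E\Theta_k$.

Every other $k$-set has independent uniform times and contributes zero. For $k=3$, the times are pairwise independent, so the ordering is fair. By (11), the family therefore has $o(N)$ members.

By maximality, every unbalanced $k$-set meets the union of the family. Hence only $o(N)$ points have an unbalanced cell, and $\mathcal T$ is realizable. ∎

## Appendix C: Proof of Proposition 4.3

We need two lemmas. The first is an entropy form of the leftover hash lemma [16] in which the seed may depend on the input.

**Lemma C.1.** *Let $Y\in\mathbb F_2^n$ and $G\in\mathbb F_2^{a\times n}$, with $a\le n$, have any joint distribution. Put $\imath=-\log p_Y(Y)$ and $\delta=an-H(G|Y)$. Then*
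$$H(G,GY)-an\ \ge\ \mathbb E\min\{a,\imath\}-1-2\delta\ \ge\ \frac anH(Y)-2-2\delta .$$

*Proof.* Let $\nu$ be the law under which $Y\sim p_Y$ and $G$ is uniform and independent of $Y$. Then $\delta=D(p_{YG}\|\nu)$. Let $q_g$ be the law of $gY$ for $Y\sim p_Y$. Data processing for divergence gives
$$H(G,GY)\ge an-\mathbb E\log q_G(GY)-\delta .$$
For each $y$, the average of $q_g(gy)$ over uniform $g$ is at most $2^{-a}+p_Y(y)$. The Donsker–Varadhan inequality therefore gives
$$\mathbb E\log q_G(GY)\le\mathbb E\log\big(2^{-a}+p_Y(Y)\big)+\delta .$$
This proves the first inequality. For the second, use $\min\{a,\imath\}\ge\frac an\min\{n,\imath\}$ and

$$\mathbb E(\imath-n)^+\le\max_{0<t\le1}t\log(1/t)<1.\tag{12}$$

∎

The second lemma says that Charlie must pay for a whole block to convey a short random hash of it. Its last step is a maximal correlation argument, as in [17].

**Lemma C.2.** *Let $b\ge2$ and $n=b^3$. For $j=1,\dots,q$, let $Y_j$ be uniform on $\mathbb F_2^n$ and $\Omega_j$ uniform on the full-rank $b\times n$ matrices, all independent. Put $P_j=\Omega_jY_j$. Let $K$ be a function of $Y$, and let $\mathcal I=(\mathcal I_j)_j$ be random subsets of $\{1,\dots,b\}$ such that $\mathcal I-(\Omega,P)-Y$ is a Markov chain. Then there are $y_j\in[0,1]$ with $n\sum_jy_j=H(K)$ and*
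$$I(P;K|\Omega,\mathcal I,P_{\mathcal I^c})\le\sum_jy_j\,\mathbb E|\mathcal I_j|+2H(\mathcal I)+7q .$$

*Proof.* Put $y_j=I(Y_j;K|Y^{j-1})/n$ and $a_j=|\mathcal I_j|$. Let $G_j$ consist of the rows of $\Omega_j$ indexed by $\mathcal I_j$, and let $\Omega_{\mathcal I^c}$ denote all other rows. Define
$$F=(K,\mathcal I,\Omega_{\mathcal I^c},P_{\mathcal I^c}),\qquad U_j=(F,Y^{j-1},G^{j-1}).$$
The mutual information in the lemma is at most $\sum_j\mathbb Ea_j-H(P_{\mathcal I}|F,G)$.

At least half of all $b\times n$ matrices have full rank. Hence
$$H(G|F,Y)=H(\Omega|\mathcal I,Y)-H(\Omega_{\mathcal I^c}|\mathcal I,Y)\ge n\sum_j\mathbb Ea_j-q-H(\mathcal I).$$
It follows that $\sum_j[n\mathbb Ea_j-H(G_j|Y_j,U_j)]\le q+H(\mathcal I)$.

Write $H_j$ for the entropy of $Y_j$ given the realized value of $U_j$. The chain rule and Lemma C.1, applied conditionally on $U_j$, give

$$\begin{aligned}H(P_{\mathcal I}|F,G)&\ge\sum_j\big[H(G_j,G_jY_j|U_j)-n\mathbb Ea_j\big]\\&\ge\frac1n\sum_j\mathbb E[a_jH_j]-4q-2H(\mathcal I).\end{aligned}\tag{13}$$

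Let $\imath_j=-\log p(Y_j|K,Y^{j-1})$. The difference $\mathbb E[\imath_j|U_j]-H_j$ is a divergence, so it is nonnegative. Its mean is $I(Y_j;U_j|K,Y^{j-1})$, and these means sum to at most $I(Y;\mathcal I,\Omega,P)\le qb$. Put $g_j=\min\{\imath_j/n,1\}$. Since $b^2\le n$,

$$\frac1n\sum_j\mathbb E[a_jH_j]\ge\sum_j\mathbb E[a_jg_j]-q.\tag{14}$$

By (12), $\mathbb Eg_j\ge1-y_j-1/n$.

Expand $g_j$, a function of $Y$, in characters. Conditioning on $(\Omega,P)$ retains exactly the characters in the product of the row spaces. A nontrivial character is retained with probability at most $2^{b-n}$, so $\operatorname{Var}\mathbb E[g_j|\Omega,P]\le2^{b-n}$. By the Markov chain, $|\operatorname{Cov}(a_j,g_j)|\le b\,2^{(b-n)/2}\le1$.

Thus $\mathbb E[a_jg_j]\ge(1-y_j)\mathbb Ea_j-2$. Combining this with (13) and (14) proves the lemma. ∎

*The source:* We may assume that $r_0=0$. Indeed, add a known integer to make $r_0$ nonnegative, and regard it as the coefficient of an extra bit, which Charlie will set to one. The shift is absorbed in $\psi_m$. With $r_0=0$ we have $v\ge0$.

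Choose an integer $c>\max_k\|r_k\|_\infty$, and put
$$\gamma=m^{-2},\qquad \ell=2cdm^2,\qquad b=2c|\mathcal S|m^2,\qquad n=b^3,\qquad \lambda=\lambda_m=cm^2/n .$$
One source letter is built from the following independent variables:

- the pair $(W,\tilde W)$ of the game, with its erasure indicator $\beta$;
- for each $k\le d$, a uniform $Y_k\in\mathbb F_2^n$ and a uniform full-rank $b\times n$ matrix $\Omega_k$;
- for each $s\in\mathcal S$, a uniform full-rank $m\times\ell$ matrix $\Gamma_s$;
- a Bernoulli$(\gamma)$ bit $M$.

Cut $P_k=\Omega_kY_k$ into pieces of length $2cm^2$, indexed by $s\in\mathcal S$. In piece $s$, keep the first $m^2(c+r_k(\tilde W,s))$ bits and overwrite the others with fresh uniform bits. Let $X_s\in\mathbb F_2^\ell$ be the concatenation of these pieces over $k$. The table $X=(X_s)_s$ is uniform and independent of $(W,\tilde W,\Omega)$.

Put $B=\sum_sX_s$, $Q=(M,(1-M)B)$ and $Z=(W,Q)$. The source $p_m$ is the law of
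$$A=(\tilde W,\Omega,X),\qquad C=(Z,MY),\qquad E=\big(\beta,\Omega,(\Gamma_s,\Gamma_sX_s)_s\big).$$
Alice's action will be the index of the one table entry that she withholds. Charlie's action will be the set of blocks $Y_k$ that he forwards.

Let $z_0=\lceil\log|\mathcal W|\rceil+\ell+1$, so that $H(Z)\le z_0$. Put
$$\Delta_0=(1-\gamma)\ell-m,\qquad \psi_m=\Delta_0-\lambda z_0 .$$
Below, asymptotic notation refers to $m\to\infty$ for the fixed game, uniformly in the blocklength and the code. Note that $\gamma\ell=O(1)$, $\gamma m\to0$ and $\lambda z_0\to0$.

*Inner bound:* Given a strategy of length $N$, use (1) on blocks of $N$ letters with
$$U=\big(\beta^N,\Omega^N,S^N,(X_{is})_{s\ne S_i}\big),\qquad V=\big(Z^N,(Y_{ik})_{M_i=T_{ik}=1}\big).$$
Then $H(A^N|U)=H(\tilde W^N|S^N,\beta^N)+N\ell$ and $I(A^N;E^N|U)=Nm$.

The pair $(U,V)$ determines $\tilde W^N$. It determines all of $X_{iS_i}$ when $M_i=0$, and $m^2\sum_kT_{ik}(c+r_k(\tilde W_i,S_i))$ bits of it when $M_i=1$. Hence
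$$I(A^N;V|U)\ge H(\tilde W^N|S^N,\beta^N)+N(1-\gamma)\ell+\sum_{i,k}\mathbb E\big[T_{ik}(c+r_k(\tilde W_i,S_i))\big].$$
Since $\lambda\gamma n=c$, we also have $\lambda I(C^N;V)\le N\lambda z_0+c\sum_{i,k}\mathbb ET_{ik}$. Subtracting shows that $\Psi_m$ is at least the score (2). Thus $\Psi_m\ge v$.

*Outer bound:* Take a code whose error probability is small enough that $H(A^N|J,K)\le N/m$. Put $N\Delta=H(A^N|J,E^N)$. It suffices to prove

$$N\Delta-\lambda H(K)\le N(\Delta_0+v+o(1)).\tag{15}$$

Since $v\ge0$, we may assume that $\Delta\ge\Delta_0$. We may also append $(\beta^N,\Omega^N)$ to $J$, since Eve knows them.

*Step 1: Alice withholds one entry per letter.* Given $(J,M^N)$, Charlie's observation depends on $A^N$ only through $\tilde W^N$, $B^N$ and the tables $X_i$ with $M_i=1$. Therefore
$$H(A^N|J)\le I(A^N;C^N|J)+N/m\le H(B^N|J)+O(N).$$
Since $N\Delta=H(A^N|J)-I(A^N;E^N|J)$ and $H(B^N)=N\ell$, it follows that

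$$I(A^N;E^N|J)\le Nm+O(N),\qquad H(B^N|J)\ge N(\ell-m)-O(N).\tag{16}$$

Order the entries $(i,s)$. Let $\Pi_{is}$ consist of $J$ and all earlier pairs $(\Gamma,\Gamma X)$. Put $m_0=m-\sqrt m$. Eve lists the values of $X_{is}$ that have probability at least $2^{-m_0}$ given $\Pi_{is}$. If no listed value has the observed hash, she *flags* the entry. Otherwise, she estimates it by the first matching value.

The list has at most $2^{m_0}$ members, and two distinct values have the same hash with probability at most $2^{-m}$. So an entry is unflagged and wrongly estimated with probability at most $2^{-\sqrt m}$.

A flagged entry lies outside its list. Lemma C.1, with $\delta\le1$, therefore gives
$$H(\Gamma_{is}X_{is}|\Gamma_{is},\Pi_{is})\ge m_0\,\mathbb P\big((i,s)\text{ is flagged}\big)-3 .$$
The left sides sum to $I(A^N;E^N|J)$. By (16), the expected number of flags is at most $N(1+o(1))$.

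Generate a second observation $E'^N$ from $A^N$ with fresh matrices $\Gamma$, and run the same procedure on it. By (16),
$$H(B^N|J,E^N,E'^N)\ge H(B^N|J)-2I(A^N;E^N|J)\ge N\ell(1-o(1)).$$
If no entry of letter $i$ is flagged by both procedures, their estimates together give an estimate of $B_i$. By Fano's inequality, letter $i$ must therefore have a commonly flagged entry with average probability $1-o(1)$. In view of the bound on the number of flags, with average probability $1-o(1)$ both procedures flag exactly one entry of letter $i$, and it is the same entry.

Let $S_i$ be the first entry of letter $i$ flagged by the second procedure, or a fixed entry if there is none. Define
$$J^+=\big(J,\ M^N,\ S^N,\ (X_{is})_{M_i=1,\ s\ne S_i}\big).$$
From $(J,E^N)$, Eve recovers $S_i$ and $(X_{is})_{s\ne S_i}$ with average error probability $o(1)$. The sequence $M^N$ is independent of $(A^N,E^N,E'^N)$, and $\gamma\ell=O(1)$. So Fano's inequality gives $H(J^+|J,M^N,E^N)=o(N)$. Hence

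$$N\Delta\le H(A^N|J^+)-I(A^N;E^N|J^+)+o(N).\tag{17}$$

*Step 2: The contribution of the table.* Each $\Gamma_s$ can be viewed as $m$ randomly chosen rows of a uniform invertible $\ell\times\ell$ matrix. Han's inequality then gives $H(\Gamma_sX'|\Gamma_s)\ge\frac m\ell H(X')$ for every $X'$ independent of $\Gamma_s$. Eve's matrices are independent of $(A^N,J^+)$, so the chain rule yields
$$I(A^N;E^N|J^+)\ge\frac m\ell H(X^N|J^+)\ge\frac m\ell H(Q^N|J^+).$$

The erased symbols of $W^N$ are independent of everything else. Using $H(A^N|J,K)\le N/m$, we get
$$H(A^N|J^+)\le H(Q^N|J^+)+H(\tilde W^N|J^+,Q^N)+I(A^N;K|J^+,Z^N)+N/m .$$
Insert both bounds into (17), and use $H(Q^N|J^+)\le N(1-\gamma)\ell$ and $\gamma m\to0$. This gives

$$N\Delta\le N\Delta_0+H(\tilde W^N|S^N,\beta^N,Q^N)+I(A^N;K|J^+,Z^N)+o(N).\tag{18}$$

*Step 3: Charlie's message.* Condition on $Z^N=z$. Then $K$ is a function of the blocks $Y_j$, where $j=(i,k)$ and $M_i=1$. There are $q=d\sum_iM_i$ such blocks. They and their matrices $\Omega_j$ are still independent and uniform.

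Let $\mathcal I_j$ be the set of positions of $P_j$ that were kept in $X_{iS_i}$. Then
$$|\mathcal I_j|=m^2\big(c+r_k(\tilde W_i,S_i)\big),\qquad H(\mathcal I)=O(q),$$
and $\mathcal I-(\Omega,P)-Y$ is a Markov chain on these blocks.

Let $P^\circ$ denote the overwritten bits of these $P_j$. They are independent of $A^N$ given $J^+$, and $(J^+,P^\circ)$ determines $(\Omega,\mathcal I,P_{\mathcal I^c})$. Moreover, $H(K|A^N,J^+,P^\circ)=H(K|\Omega,P)$. So, still given $Z^N=z$,
$$I(A^N;K|J^+)\le I(A^N;K|J^+,P^\circ)\le I(P;K|\Omega,\mathcal I,P_{\mathcal I^c}).$$

Apply Lemma C.2 and subtract $\lambda H(K|Z^N=z)=cm^2\sum_jy_j$. Using $0\le y_j\le1$ and averaging over $z$, we obtain

$$\begin{aligned}I(A^N;K|J^+,Z^N)-\lambda H(K)&\le m^2\sum_{i,k}\mathbb E\Big[M_i\big(\mathbb E[r_k(\tilde W_i,S_i)|Z^N]\big)^+\Big]+O(\gamma N)\\&\le\sum_{i,k}\mathbb E\big(\mathbb E[r_k(\tilde W_i,S_i)|W^N,Q^N]\big)^++o(N).\end{aligned}\tag{19}$$

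For the second line, note that $Q_i$ is constant on $\{M_i=1\}$, and that $M_i$ is independent of $(W^N,\tilde W^N,S^N,Q_{\setminus i})$. Since $m^2\gamma=1$, the $(i,k)$ term of the first line equals $\mathbb E(\mathbb E[r_k|W^N,Q_{\setminus i}])^+$. Jensen's inequality then applies.

Finally, fix a value of $Q^N$. The pair $(W^N,\tilde W^N)$ has its original law, and $S^N-\tilde W^N-W^N$ is a Markov chain. Put $T_{ik}=1$ exactly when $\mathbb E[r_k(\tilde W_i,S_i)|W^N,Q^N]>0$. This is a strategy for the game, so its score is at most $v$.

Averaging over $Q^N$, the conditional entropy in (18) and the last sum in (19) add up to at most $Nv$. This proves (15). ∎
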